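# Local Optima of Regularized, Parametrized and Weighted Motzkin–Straus Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be the adjacency matrix of a graph. Gibbons, Hearn, Pardalos and Ramana described the local maxima of $x^TAx$ on the simplex by a node partition that can be tested in polynomial time. We extend this description to all symmetric matrices that satisfy a non-Archimedean diagonal dominance condition. We then determine, for every rational $\alpha$, the complexity of recognizing the local maxima of $x^T(A+\alpha I)x$ on the simplex. The problem is coNP-complete for $\alpha\in\{-2,-3,\dots\}$ and polynomial for all other rational $\alpha$. Recognizing strict local maxima is coNP-complete for $\alpha\in\{-1,-2,\dots\}$ and polynomial for all other rational $\alpha$. Finally, we show that local optimality is coNP-hard for the parametrized program of Gibbons et al., characterize the local optima of their node weighted program, and classify the edge weighted programs whose permitted positive weights form a rational arithmetic progression.

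## 1 Introduction

### 1.1 The Problem of Interest

For a graph $G$ with adjacency matrix $A$ and a real number $\alpha$, the *regularized Motzkin–Straus program* is

$$\max\{x^T(A+\alpha I)x \mid e^Tx=1,\ x\ge 0\}. \tag{$\mathbf P_\alpha$}$$

The case $\alpha=0$ is the clique formulation of Motzkin and Straus [16]. Gibbons, Hearn, Pardalos and Ramana [9, Theorem 2] characterized its local maxima and deduced that they can be recognized in polynomial time, although recognition is coNP-hard for quadratic programs in general [17]. They asked for broad classes of programs in which local optimality is tractable. They also asked for the second order points and local optima of their weighted and parametrized programs.

Further results for $\alpha=0$ appear in [18, 19]. For $0<\alpha<1$, the local maxima correspond exactly to the maximal cliques [3, 4]. Negative values of $\alpha$ are used in the annealing method of [4], and generalized KKT points for arbitrary $\alpha$ are studied in [2]. For the weighted program, the local optima are known after regularization ([5]; see also [15]), and Laurent and Vargas [12] describe the global optima. Ahmadi and Zhang [1] proved that finding a local optimum of a general quadratic function on a polytope is NP-hard. We know of no earlier determination of the recognition complexity of $\mathbf P_\alpha$ for negative $\alpha$.

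We work with the general program

$$\min\{x^TBx\mid e^Tx=1,\ x\ge0\}, \tag{$\mathbf Q(B)$}$$

where $B$ is symmetric. Theorem 1 characterizes its local minima when $B$ is *ultradominant*, a condition defined in §1.2. This covers $\mathbf P_0$, every weighted program of [9], and $\mathbf P_\alpha$ whenever $\alpha$ is not an algebraic integer. Theorem 2 gives the following classification.

| Rational $\alpha$ | Local maximality | Strict local maximality |
|---|---|---|
| not a negative integer | polynomial | polynomial |
| $-1$ | polynomial | coNP-complete |
| $-2,-3,\dots$ | coNP-complete | coNP-complete |

For example, local maximality is polynomial at $\alpha=-5/2$, but hard at both $\alpha=-2$ and $\alpha=-3$.

### 1.2 Notation

The node set is $V=\{1,\dots,n\}$, the simplex is $\Delta_n$, and $e_u$ is a unit vector. The all-ones vector and matrix are $e$ and $J$. For $R\subset V$, we write $B_R$ for the principal submatrix on $R$ and $x(R)$ for $\sum_{u\in R}x_u$. We put $q(y)=y^TBy$.

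A symmetric matrix $D$ is *copositive* if $y^TDy\ge0$ for all $y\ge0$. It is *almost positive definite* if $y^TDy>0$ for all $y\neq0$ with $e^Ty=0$.

Let $\bar A=J-I-A$ and $\tau=1-\alpha$. Since $x^TJx=1$ on $\Delta_n$, the program $\mathbf P_\alpha$ is equivalent to $\mathbf Q(\tau I+\bar A)$.

The *graph of $B$*, denoted $G(B)$, has $u\sim v$ if and only if $2B_{uv}<B_{uu}+B_{vv}$. In particular, $u\not\sim u$.

An absolute value $|\cdot|_*$ on a field is *non-Archimedean* if $|a+b|_*\le\max(|a|_*,|b|_*)$. Examples are the $p$-adic absolute values on $\mathbb Q$, and the trivial absolute value, which is $1$ on all nonzero elements. We call $B$ *ultradominant* if its entries lie in a field $K\subset\mathbb R$ having a non-Archimedean absolute value such that

$$|B_{uv}|_*<|B_{vv}|_*\qquad\text{whenever } u\sim v \text{ in } G(B).$$

In complexity statements, the matrix and the feasible point to be tested are rational and form the input.

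### 1.3 Optimality and Related Conditions

For $\bar x\in\Delta_n$, define

$$\lambda=q(\bar x),\quad S=\{u\mid \bar x_u>0\},\quad T=\{u\notin S\mid (B\bar x)_u=\lambda\},\quad U=V\setminus(S\cup T).$$

We call $\bar x$ a *first order point* if $B\bar x\ge\lambda e$. Equality then holds on $S$. Every local minimum is a first order point. A first order point is a *second order point* if $q(y)\ge 0$ for all $y$ supported on $S$ with $e^Ty=0$. Put

$$Y=\{y\mid y_T\ge0,\ y_U=0\},\qquad Y_0=\{y\in Y\mid e^Ty=0\}.$$

The following criterion is classical [6, 13]. We include its short proof.

**Lemma 1** *A first order point $\bar x$ is a local minimum if and only if $q\ge0$ on $Y_0$. It is a strict local minimum if and only if $q>0$ on $Y_0\setminus\{0\}$. If $\lambda>0$, both statements hold with $Y$ in place of $Y_0$.*

**Proof:** Let $\mu=B\bar x-\lambda e$. When $e^Ty=0$,

$$q(\bar x+y)-q(\bar x)=2\mu^Ty+q(y). \tag{1}$$

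For $y\in Y_0$, we have $\mu^Ty=0$, and $\bar x+\varepsilon y$ is feasible for small $\varepsilon>0$. This proves necessity.

For sufficiency, let $\bar x+y$ be feasible and fix $s\in S$. Put $\eta=y(U)\ge 0$ and $y'=y-\sum_{u\in U}y_u(e_u-e_s)\in Y_0$. Then $q(y)=q(y')+O(\eta\|y\|)$, and $\mu^Ty\ge c\eta$ for a constant $c>0$. For small $y$, (1) is therefore at least $q(y')+c\eta$. If $y\ne0$, then $y'\neq0$ or $\eta>0$, which gives the strict statement.

Finally, each $y\in Y$ equals $y'+(e^Ty)\bar x$ for some $y'\in Y_0$, and then $q(y)=q(y')+\lambda(e^Ty)^2$. □

### 1.4 Outline of the Paper

An arithmetic lemma is proved in §2 and used in §3 to characterize local optima. The algorithms and hardness proofs are in §4. We treat the parametrized program in §5, and node and edge weights in §6.

## 2 A Key Nonvanishing Lemma

Strict complementarity is known to hold for generic clique programs [14]. The next lemma gives a conclusion of this kind under an explicit hypothesis. Its proof adapts the familiar argument that a diagonally dominant matrix is nonsingular.

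**Lemma 2** *Let $B$ be ultradominant and let $R$ be a clique of $G(B)$. If $x\in\mathbb R^R$ is nonzero and $B_Rx$ is a multiple of $e$, then no coordinate of $x$ is zero.*

**Proof:** Suppose that $B_Rx=\beta e$ and $x_t=0$. These are homogeneous linear equations in $(x,\beta)$ with coefficients in $K$. They have a nonzero real solution, so they have a nonzero solution over $K$. We use that solution. It has $x\ne0$, since $x=0$ would force $\beta=0$.

As $|R|\ge2$, ultradominance gives $B_{vv}\ne0$ for every $v\in R$. Hence

$$M:=\max_{v\in R}|B_{vv}x_v|_*>0,$$

and $|B_{uv}x_v|_*<M$ for all distinct $u,v\in R$. Row $t$ gives $|\beta|_*<M$. But then every row $u$ gives

$$|B_{uu}x_u|_*=\Big|\beta-\sum_{v\ne u}B_{uv}x_v\Big|_*<M,$$

contrary to the definition of $M$. □

## 3 Local Optimality

In the theorem of [9], the matrix $D$ below is the identity. Here it need not be diagonal.

**Theorem 1** *Let $B$ be ultradominant. A point $\bar x\in\Delta_n$ is a local minimum of $\mathbf Q(B)$ if and only if $B\bar x\ge\lambda e$ and there are partitions*

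$$S=S_1\cup\dots\cup S_l,\qquad T=T_1\cup\dots\cup T_l,$$

*with each $S_i$ nonempty and the $T_i$ possibly empty, and a symmetric $l\times l$ matrix $D$, such that for all $i,j$:*

*(a) $B_{uv}=D_{ij}$ for $u\in S_i\cup T_i$ and $v\in S_j$, and $B_{uu}=D_{ii}$ for $u\in T_i$;*

*(b) $B_{uv}\ge D_{ij}$ for $u\in T_i$ and $v\in T_j$;*

*(c) $D$ is almost positive definite.*

**Proof:**

*Sufficiency.* For $y\in Y_0$, put $\hat y_i=y(S_i\cup T_i)$. By (a),

$$q(y)=\hat y^TD\hat y+\sum_{i,j}\ \sum_{u\in T_i,\,v\in T_j}(B_{uv}-D_{ij})y_uy_v. \tag{2}$$

Both terms are nonnegative by (b) and (c), so Lemma 1 applies.

*Necessity.* Let $\bar x$ be a local minimum. Adjacency refers to $G(B)$. We first prove:

$(\ast)$ If $v\in S\cup T$ and $u,u'\in S\cup\{v\}$ are nonadjacent, then columns $u$ and $u'$ of $B$ agree in all rows of $S\cup\{v\}$.

Let $\mathcal L$ be the space of vectors supported on $S\cup\{v\}$ with coordinate sum zero. For $y\in\mathcal L$, one of $\pm y$ lies in $Y_0$, so $q\ge0$ on $\mathcal L$. The vector $d=e_u-e_{u'}\in\mathcal L$ has $q(d)\le0$, and thus minimizes $q$ on $\mathcal L$. It follows that $Bd$ is orthogonal to $\mathcal L$, so $Bd$ is constant on $S\cup\{v\}$. The constant is $\bar x^TBd=\lambda-\lambda=0$. This proves $(\ast)$.

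Conversely, if the columns of $u,u'\in S$ agree on $S$, then $B_{uu}=B_{uu'}=B_{u'u'}$, so $u\not\sim u'$. Nonadjacency is therefore an equivalence relation on $S$. Let $S_1,\dots,S_l$ be its classes, choose $r_i\in S_i$, and put

$$R=\{r_1,\dots,r_l\},\qquad D=B_R,\qquad z_i=\bar x(S_i)>0.$$

Then $R$ is a clique and $Dz=\lambda e$.

Let $t\in T$. By $(\ast)$, the columns within each class agree on $S\cup\{t\}$. Hence $B_{R\cup\{t\}}(z,0)=\lambda e$. By Lemma 2, $R\cup\{t\}$ is not a clique. Choose $i$ with $t\not\sim r_i$, and place $t$ in $T_i$. Condition (a) now follows from $(\ast)$.

For $u\in T_i$ and $v\in T_j$, the vector $y=e_u-e_{r_i}+e_v-e_{r_j}$ lies in $Y_0$. By (a), $q(y)=2(B_{uv}-D_{ij})$. This proves (b).

Since $R\subset S$, we have $y^TDy\ge0$ whenever $e^Ty=0$. Suppose equality holds for some such $y\ne0$. Then $Dy$ is a multiple of $e$. Since $y$ has a positive entry, $z-\theta y$ has a zero coordinate for some $\theta>0$. This vector has coordinate sum $1$, and $D(z-\theta y)$ is a multiple of $e$. This contradicts Lemma 2 and proves (c). □

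### 3.1 Strict Optima and Second Order Points

**Corollary 1** *Let $B$ be ultradominant.*

1. *A local minimum is strict if and only if every $S_i\cup T_i$ is a singleton.*
2. *A first order point is a second order point if and only if the partition conditions of Theorem 1 hold with $T$ replaced by $\emptyset$.*

**Proof:** If $u\in S_i$ and $v\in S_i\cup T_i$ are distinct, then $e_v-e_u\in Y_0$ and $q(e_v-e_u)=0$. If all parts are singletons, (2) is positive on $Y_0\setminus\{0\}$. This proves 1. For 2, apply Lemma 1 and Theorem 1 to the ultradominant matrix $B_S$. □

**Corollary 2** *If $\alpha\ge0$, or if $\alpha$ is not an algebraic integer, then $B=\tau I+\bar A$ is ultradominant. When $\alpha$ is not an algebraic integer, $\bar x$ is a local maximum of $\mathbf P_\alpha$ if and only if it is a first order point, $T=\emptyset$, and $B_S$ is almost positive definite. In that case all local maxima are strict.*

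**Proof:** If $\tau\le1$, adjacency in $G(B)$ implies $B_{uv}=0<\tau$, and the trivial absolute value works.

If $\tau$ is not an algebraic integer, then $\mathbb Q(\tau)$ has a non-Archimedean absolute value with $|\tau|_*>1$. For algebraic $\tau$, use a prime ideal that has negative exponent in the fractional ideal $(\tau)$. For transcendental $\tau$, use $|f(\tau)/g(\tau)|_*=2^{\deg f-\deg g}$. The off-diagonal entries are $0$ and $1$, so $B$ is ultradominant. None of them equals $\tau$, so (a) forces every $S_i\cup T_i$ to be a singleton. □

## 4 Recognition Complexity

This section proves the following theorem.

**Theorem 2** *Fix a rational number $\alpha$.*

1. *If $\alpha$ is not a negative integer, then local and strict local maxima of $\mathbf P_\alpha$ can be recognized in polynomial time.*
2. *If $\alpha=-1$, then local maxima can be recognized in polynomial time, but recognizing strict local maxima is coNP-complete.*
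3. *If $\alpha\le-2$ is an integer, then both recognition problems are coNP-complete, and finding an exact local maximum is NP-hard.*

Membership in coNP follows from a theorem of Vavasis [21]: deciding whether a rational quadratic function takes a value at most a given rational bound on a rational polyhedron is in NP. By Lemma 1, a first order point fails to be a local minimum exactly when $q(y)\le-1$ for some $y\in Y_0$. It fails to be a strict local minimum exactly when $q(y)\le 0$ for some $y\in Y_0$ having a coordinate equal to $1$.

### 4.1 Ultradominant Matrices

Given a rational ultradominant matrix $B$ and a point $\bar x$, proceed as follows.

1. Compute $\lambda$, $S$ and $T$. Reject unless $B\bar x\ge\lambda e$.
2. Greedily choose a maximal clique $R=\{r_1,\dots,r_l\}$ in the subgraph of $G(B)$ induced by $S$. Put $D=B_R$.
3. Reject unless every node of $S\cup T$ is nonadjacent to exactly one $r_i$. Assign each node to the corresponding part.
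4. Accept if (a), (b) and (c) hold, and reject otherwise.

Acceptance implies local minimality by Theorem 1. Conversely, for a partition as in that theorem, (a) and (c) show that $u\in S_i\cup T_i$ is adjacent to $v\in S_j$ exactly when $i\ne j$. Thus $R$ has one node from each $S_i$, and Step 3 recovers the partition.

Condition (c) is tested by Gaussian elimination. The algorithm takes $O(n^3)$ arithmetic operations and polynomial time, and it does not need to know the absolute value. Corollary 1 decides strictness. By Corollary 2, this proves part 1 of Theorem 2.

### 4.2 The Case $\alpha=-1$

Here $\tau=2$. We use a theorem of Kumar, Rao and Singhi [11]; see [10] for its context.

**Proposition 1** *A graph whose adjacency matrix has an eigenvalue less than $-2$ has an induced subgraph on at most ten nodes with the same property.*

Let $\mathcal B$ be the class of symmetric matrices with diagonal entries $2$ and off-diagonal entries in $\{0,1\}\cup[2,\infty)$.

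**Lemma 3** *If a matrix in $\mathcal B$ is not positive semidefinite, then one of its principal submatrices of order at most ten is not positive semidefinite.*

**Proof:** Let $M$ be a minimal principal submatrix that is not positive semidefinite, and suppose its order exceeds ten. Its principal submatrices of order at most three are positive semidefinite, so no entry exceeds $2$.

If $M_{uv}=2$ with $u\ne v$, then $e_u-e_v$ is in the kernel of every principal submatrix of order three containing $u$ and $v$. Columns $u$ and $v$ are then equal, so deleting $v$ leaves a matrix that is still not positive semidefinite. This contradicts minimality. Thus $M-2I$ is an adjacency matrix, and Proposition 1 contradicts minimality. □

The last step of the next proof uses an idea from the theory of minimal noncopositive matrices [7, 20]. Let $N$ be the block of $B$ with rows $S$ and columns $T$, and let $B_S^+$ be the Moore–Penrose inverse of $B_S$.

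**Theorem 3** *Let $B\in\mathcal B$. A first order point $\bar x$ is a local minimum of $\mathbf Q(B)$ if and only if:*

1. *$B_{S\cup\{v\}}$ is positive semidefinite for every $v\in S\cup T$;*
2. *every principal submatrix of order at most ten of $C=B_T-N^TB_S^+N$ is copositive.*

**Proof:** Since $\lambda>0$, local minimality means that $q\ge0$ on $Y$. This implies 1. Assuming 1, the columns of $N$ lie in the range of $B_S$, and

$$q(y)=(y_S+B_S^+Ny_T)^TB_S(y_S+B_S^+Ny_T)+y_T^TCy_T. \tag{3}$$

Hence $q\ge0$ on $Y$ if and only if $C$ is copositive.

It remains to show that a minimal $R\subset T$ with $C_R$ not copositive has at most ten elements. By (3), some $y\in Y$ supported on $S\cup R$ has $q(y)<0$. By minimality, every such vector is positive throughout $R$.

Lemma 3 gives a vector $z$, supported on at most ten nodes of $S\cup R$, with $q(z)<0$. Choose its sign so that $y^TBz\le0$. Then $q(y+\theta z)<0$ for all $\theta\ge0$. If $z$ had a negative entry in $R$, the largest $\theta$ with $y+\theta z\in Y$ would produce a zero entry in $R$, which is impossible. So $z\in Y$, and $z$ is itself positive throughout $R$. Thus $|R|\le10$. □

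By quantifier elimination, copositivity in a fixed order is a fixed Boolean combination of polynomial inequalities in the entries. Theorem 3 therefore gives a polynomial time test, with $O(n^{10})$ submatrices to examine.

### 4.3 Hardness at the Negative Integers

Fix an integer $\tau\ge2$. A *network* consists of a set $T$ of nodes, a nonempty set $S$ of *junctions*, and a set $F$ of unordered pairs of nodes. Each junction has a list of disjoint nonempty subsets of $T$, called its *ports*. We require that:

- each node belongs to ports of exactly $\tau$ junctions;
- two distinct nodes share at most one port, counted over all junctions;
- the two nodes of a pair in $F$ share no port.

Define a graph $H$ on $S\cup T$. Join each junction to the nodes in its ports, and join two nodes if they share a port or form a pair in $F$. Let $G$ be the complement of $H$, so that $B=\tau I+A_H$, and let $\bar x$ be uniform on $S$.

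Then $B\bar x=(\tau/|S|)e$. Thus $\bar x$ is a first order point with $\lambda>0$, the sets $S,T$ are those of §1.3, and $U=\emptyset$. Since $B_S=\tau I$, completing the square gives

$$q(y)=\tau\|y_S+Ny_T/\tau\|^2+\Psi(y_T)/\tau, \tag{4}$$

where $\Psi(y)=\tau y^TB_Ty-\|Ny\|^2$ for $y\in\mathbb R^T$. The network conditions give

$$y^TB_Ty=\sum_{s\in S}\sum_{X\in s}y(X)^2+2\sum_{\{t,t'\}\in F}y_ty_{t'},$$

where $X\in s$ ranges over the ports of $s$. Therefore

$$\Psi(y)=\sum_{s\in S}\psi_s(y)+2\tau\sum_{\{t,t'\}\in F}y_ty_{t'},\qquad \psi_s(y)=\tau\sum_{X\in s}y(X)^2-\Big(\sum_{X\in s}y(X)\Big)^2. \tag{5}$$

Networks can simulate sums of squares. A *system* consists of variables $z_t$, a set $F$ of pairs of variables, and linear forms $\ell_i=z(X_i)-z(X_i')$. The *sides* $X_i,X_i'$ of each form are disjoint and nonempty. Each variable occurs in at least one and at most $\tau$ forms. Two variables share at most one side, and a pair in $F$ shares none. Put

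$$\Pi(z)=\sum_i\ell_i(z)^2+4\sum_{\{t,t'\}\in F}z_tz_{t'},\qquad \kappa=\frac{\tau-1}{\tau+1}.$$

A system may have one *marked* variable $\sigma$, which must occur in exactly one form and in no pair of $F$. Define

$$\Phi(z)=\frac{\tau}{2}\Pi(z)-\kappa\sigma^2,$$

omitting the last term if no variable is marked.

**Lemma 4** *From a system one can construct, in polynomial time, a network with these properties.*

1. *If $\Phi(z)>0$ for all nonzero $z\ge0$, then $\Psi(y)>0$ for all nonzero $y\ge0$.*
2. *For each nonzero $z\ge0$, there is a nonzero $y\ge0$ with $\Psi(y)=\Phi(z)$ and with no coordinate larger than the largest sum of $z$ over a side.*

**Proof:** Start with one node for each variable and the same set $F$. For each form, create a junction whose ports are its two sides. For each unmarked variable occurring in $j<\tau$ forms, create $\tau-j$ junctions having that variable as their only port. Call all these junctions *main*.

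A *bundle of size $k$* consists of $k$ new nodes and $\tau-1$ new junctions, each of which has these nodes as $k$ singleton ports. Fill every main junction up to $\tau$ ports, using the node set of a fresh bundle of size $\tau$ for each added port. If $\sigma$ is marked, replace it in its port by the nodes of a bundle of size $\tau+1$. The result is a network.

Given $y\ge0$, let $z$ be its values on the original variables, with $\sigma$ equal to the sum over its bundle. At a main junction, let $\bar y$ be the average of the $\tau$ port sums. Then

$$\psi_s(y)=\tau\sum_{X\in s}(y(X)-\bar y)^2.$$

At the junction of $\ell_i$, this is at least $\frac\tau2\ell_i(z)^2$. At the other main junctions it is at least $0$. In both cases equality holds when every added port has sum equal to the average of the original port sums.

By Cauchy–Schwarz, the $\tau-1$ junctions of a bundle of size $k$ and sum $b$ contribute at least $(\tau-1)(\tau/k-1)b^2$. Equality holds when its coordinates are equal. This bound is $0$ for $k=\tau$ and $-\kappa b^2$ for $k=\tau+1$.

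By (5), $\Psi(y)\ge\Phi(z)$. All the equality conditions can be met at once, which proves 2. The inequality proves 1 when $z\ne0$. If $z=0$ and $y\ne0$, every term of (5) is nonnegative, and some main junction has both a zero and a positive port sum. Its term is positive. □

**Completion of the proof of Theorem 2:** Take a 3-SAT formula with $m$ clauses, each having three literals and no complementary pair. We begin with the layered encoding used for paths that avoid forbidden pairs [8].

For literal $a$ of clause $j$, introduce variables $z_{ja}$ and $z'_{ja}$. Introduce also $g_0$, and write $Z_j=\sum_az_{ja}$ for $j\le m$ and $Z_{m+1}=g_0$. Use the $4m$ forms

$$z_{ja}-z'_{ja},\qquad \sum_a z'_{ja}-Z_{j+1}\qquad(1\le j\le m).$$

Let $F$ consist of the pairs $\{z_{ja},z_{kb}\}$ whose literals are complementary. Each variable occurs in at most two forms, and these data form a system. Denote its function $\Pi$ by $\Pi_0$.

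If the formula is satisfiable, fix a satisfying assignment and select one true literal in each clause. Give the two variables of each selected literal, and $g_0$, the value $1$. Set the others to $0$. Then $\Pi_0=0$.

Suppose the formula is unsatisfiable, and let the variables be nonnegative. Select in each clause a literal with largest $z_{ja}$. Two selected literals are complementary, so $\Pi_0\ge\frac49(\min_{j\le m}Z_j)^2$. Moreover, $Z_j-g_0$ is a sum of at most $4m$ distinct forms, so $|Z_j-g_0|\le2\sqrt{m\Pi_0}$. Hence

$$g_0^2\le\big(\tfrac32+2\sqrt m\big)^2\Pi_0\le16m\,\Pi_0. \tag{6}$$

In particular, $\Pi_0=0$ forces $g_0$, all the $Z_j$, and then all the variables to vanish.

*The case $\tau=2$.* Apply Lemma 4 with no marked variable. By (4) and Lemma 1, $\bar x$ is a strict local minimum exactly when the formula is unsatisfiable. With §4.2, this proves part 2.

*The case $\tau\ge3$.* We add a small negative term by means of a chain of halvings. Let $L$ be the least integer with $4^L\ge48m$. Add variables $g_i,h_i$ for $1\le i\le L$, a marked variable $\sigma$, and the forms

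$$a_i=g_i+h_i-g_{i-1},\qquad b_i=g_i-h_i,\qquad c=\sigma-g_L.$$

No variable occurs in more than three forms, and we again have a system.

If the formula is satisfiable, extend the solution above by $g_i=h_i=2^{-i}$ and $\sigma=2^{-L}$. Then $\Pi=0$, and every side has sum at most $1$. Lemma 4 gives

$$y_T\in[0,1]^T\quad\text{with}\quad \Psi(y_T)=-\kappa\,4^{-L}<0. \tag{7}$$

By (4) and Lemma 1, $\bar x$ is not a local minimum.

If the formula is unsatisfiable, use the identity

$$\sigma=c+\sum_{i=1}^L2^{\,i-L-1}(a_i+b_i)+2^{-L}g_0.$$

For nonnegative variables, (6) gives $2^{-L}g_0\le\sqrt{\Pi_0/3}$. Cauchy–Schwarz then yields $\sigma^2\le(1+\frac23+\frac13)\Pi=2\Pi$. Consequently

$$\Phi\ge\Big(\frac\tau2-2\kappa\Big)\Pi=\frac{\tau^2-3\tau+4}{2(\tau+1)}\,\Pi.$$

The coefficient is positive, and on the nonnegative orthant $\Pi$ vanishes only at $0$. By Lemma 4 and (4), $q>0$ on $Y\setminus\{0\}$. So $\bar x$ is a strict local minimum. Both recognition problems are therefore coNP-hard.

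For the search problem we use the homogeneity argument of [1]. In the unsatisfiable case, let $x\ne\bar x$ be feasible and put $y=x-\bar x$. Since $U=\emptyset$, we have $y\in Y_0$, and (1) gives $q(\bar x+\theta y)=q(\bar x)+\theta^2q(y)$. This is strictly increasing for $0\le\theta\le1$, so $x$ is not a local minimum. Thus any local minimum found by an algorithm equals $\bar x$ exactly when the formula is unsatisfiable. This proves part 3. □

## 5 The Parametrized Motzkin–Straus Program

The parametrized program of [9] is

$$\max\{x^TAx/2\mid x\in\Delta_n,\ x^Tx=1/s\}. \tag{$\mathbf P(s)$}$$

Unless P = NP, its local maxima have no characterization that can be tested in polynomial time.

**Theorem 4** *Given a graph, a rational $s$ and a rational feasible point, it is coNP-hard to decide whether that point is a local maximum of $\mathbf P(s)$.*

**Proof:** Take the graph $H$ built from a formula in §4.3, with $\tau=3$. Let $M=500\cdot4^L|T|^2$, which is polynomial in $m$. Form $H'$ by adding a set $I_1$ of $M$ isolated nodes, and $M$ isolated edges whose ends form a set $I_2$. Let $G$ be the complement of $H'$, and put $B'=3I+A_{H'}$.

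Let $\hat x\in\Delta_n$ be proportional to the vector that is $4$ on $S\cup I_1$, $3$ on $I_2$, and $0$ on $T$. Set $s=1/\hat x^T\hat x$. Then $B'\hat x$ is a multiple of $e$. On the feasible set of $\mathbf P(s)$ we have $x^TAx=1+2/s-x^TB'x$, and hence

$$\hat x^TA\hat x-x^TAx=(x-\hat x)^TB'(x-\hat x). \tag{8}$$

If the formula is unsatisfiable, then $q\ge0$ on $Y$. The added block of $B'$ is positive definite, so (8) is nonnegative and $\hat x$ is a global maximum.

If the formula is satisfiable, take $y_T$ from (7) and put $y_S=-Ny_T/3$. Let $\eta=y(T)\le|T|$, so that $y(S)=-\eta$. Extend $y$ by $4\eta/M$ on each node of $I_1$ and $-2\eta/M$ on each node of $I_2$. Then $e^Ty=\hat x^Ty=0$, and by (4),

$$y^TB'y=-\frac{4^{-L}}6+\frac{80\eta^2}{M}<0.$$

Choose $d=e_u-e_v$ with $u\in I_1$ and $v\in I_2$, so that $\hat x^Td\ne0$. Since $\hat x^Ty=0$, the implicit function theorem gives $\rho(\varepsilon)=O(\varepsilon^2)$ such that $x=\hat x+\varepsilon y+\rho(\varepsilon)d$ satisfies $x^Tx=1/s$. For small $\varepsilon>0$ this point is feasible, and (8) equals $\varepsilon^2y^TB'y+O(\varepsilon^3)<0$. So $\hat x$ is not a local maximum. □

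## 6 Weighted Motzkin–Straus Programs

### 6.1 Node Weights

Let $w>0$ be a vector of node weights. The weighted programs of [9] are the programs $\mathbf Q(B)$ in which $B_{uu}=1/w_u$, $B_{uv}=0$ on the edges of $G$, and $2B_{uv}\ge1/w_u+1/w_v$ on its nonedges. Taking $B$ symmetric loses no generality.

**Theorem 5** *For any such $B$, a point $\bar x\in\Delta_n$ is a local minimum if and only if $B\bar x\ge\lambda e$ and there are partitions $S=S_1\cup\dots\cup S_l$ and $T=T_1\cup\dots\cup T_l$, with each $S_i$ nonempty, such that:*

1. *each $S_i\cup T_i$ is a stable set of $G$ on which $w$ has a constant value $w_{(i)}$;*
2. *for $i\ne j$, all edges between $S_i\cup T_i$ and $S_j$ are present;*
3. *$B_{uv}=1/w_{(i)}$ for all $u\in S_i\cup T_i$ and $v\in S_i$.*

*In that case $\lambda=1/\sum_iw_{(i)}$ and $\bar x(S_i)=\lambda w_{(i)}$. Replacing $T$ by $\emptyset$ in the partition conditions characterizes the second order points.*

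**Proof:** We have $G(B)=G$, and $B$ is ultradominant for the trivial absolute value. In Theorem 1, conditions (a) and (c) make nodes in distinct $S_i$ adjacent. Thus $D$ is a positive diagonal matrix. Conversely, every such $D$ satisfies (c).

For this $D$, condition (a) says that $w$ is constant on each part and that 2 and 3 hold. By 3, no edge within $S_i\cup T_i$ meets $S_i$. Since $B$ has nonnegative entries, (b) is automatic for $i\ne j$. For $i=j$ it says that $T_i$ is stable.

The formulas follow from $\bar x(S_i)/w_{(i)}=\lambda$, and the last assertion follows from Corollary 1. □

For $w=e$ and $B=I+\bar A$, condition 3 follows from condition 1, and we recover Theorem 2 of [9].

### 6.2 Edge Weights

For $W\subset\mathbb Q$, consider the programs $\max\{x^TAx\mid x\in\Delta_n\}$, where $A$ is now any symmetric matrix with zero diagonal and off-diagonal entries in $W$.

**Theorem 6** *Suppose that the positive members of $W$ form a finite or infinite arithmetic progression $W_+=\{a,a+d,\dots\}$, with $d>0$ and at least two terms.*

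1. *If $a/d$ is not an integer, local and strict local maxima can be recognized in polynomial time.*
2. *If $W_+=\{d,2d\}$, recognizing local maxima is polynomial and recognizing strict local maxima is coNP-complete.*
3. *In all other cases, both problems are coNP-complete.*

**Proof:** For 1, put $B=(aJ-A)/d$. Adjacency in $G(B)$ means $A_{uv}>0$, and then $B_{uv}$ is an integer. The diagonal entries are $a/d$. So $B$ is ultradominant for the $p$-adic absolute value, where $p$ is a prime dividing the denominator of $a/d$. Now use §4.1.

In case 2, the matrix $2J-A/d$ lies in $\mathcal B$, and Theorem 3 gives the algorithm.

In cases 2 and 3, $W$ contains $(\tau-1)d$ and $\tau d$, with $\tau=2$ and with some integer $\tau\ge3$ respectively. For each matrix $B$ of §4.3, the matrix $A=d(\tau J-B)$ has zero diagonal and only these two off-diagonal values. Its program is equivalent to $\mathbf Q(B)$, so the hardness results carry over. Membership in coNP was shown in §4 for every rational $B$. □

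For example, local maximality is polynomial when all positive weights are odd integers, and coNP-complete for the two weights $2$ and $3$.

## 7 Concluding Remarks

The partition description of Motzkin–Straus local optima holds for all ultradominant matrices. Among the programs $\mathbf P_\alpha$ with rational $\alpha$, it covers every value except the negative integers, where strict local optimality is coNP-complete. Two questions remain.

- What is the complexity of local optimality for an arbitrary finite set $W$ of edge weights?
- For negative nonintegral rational $\alpha$, and for $\alpha=-1$, local maxima of $\mathbf P_\alpha$ can be recognized in polynomial time. Can one also be found in polynomial time?

## References

[1] A. A. Ahmadi and J. Zhang, On the complexity of finding a local minimizer of a quadratic function over a polytope, *Math. Programming*, 195, 783–792, 2022.

[2] G. Beretta, A. Torcinovich and M. Pelillo, On generalized KKT points for the Motzkin–Straus program, *J. Global Optim.*, 91, 535–557, 2025.

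[3] I. M. Bomze, Evolution towards the maximum clique, *J. Global Optim.*, 10, 143–164, 1997.

[4] I. M. Bomze, M. Budinich, M. Pelillo and C. Rossi, Annealed replication: a new heuristic for the maximum clique problem, *Discrete Appl. Math.*, 121, 27–49, 2002.

[5] I. M. Bomze, M. Pelillo and V. Stix, Approximating the maximum weight clique using replicator dynamics, *IEEE Trans. Neural Networks*, 11, 1228–1241, 2000.

[6] L. Contesse, Une caractérisation complète des minima locaux en programmation quadratique, *Numer. Math.*, 34, 315–332, 1980.

[7] R. W. Cottle, G. J. Habetler and C. E. Lemke, On classes of copositive matrices, *Linear Algebra Appl.*, 3, 295–310, 1970.

[8] H. N. Gabow, S. N. Maheshwari and L. J. Osterweil, On two problems in the generation of program test paths, *IEEE Trans. Software Eng.*, SE-2, 227–231, 1976.

[9] L. E. Gibbons, D. W. Hearn, P. M. Pardalos and M. V. Ramana, Continuous characterizations of the maximum clique problem, DIMACS Technical Report 96-09, 1996; *Math. Oper. Res.*, 22, 754–768, 1997. Theorem numbers refer to the report.

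[10] Z. Jiang and A. Polyanskii, Forbidden induced subgraphs for graphs and signed graphs with eigenvalues bounded from below, arXiv:2111.10366.

[11] V. Kumar, S. B. Rao and N. M. Singhi, Graphs with eigenvalues at least −2, *Linear Algebra Appl.*, 46, 27–42, 1982.

[12] M. Laurent and L. F. Vargas, Finite convergence of sum-of-squares hierarchies for the stability number of a graph, *SIAM J. Optim.*, 32, 491–518, 2022.

[13] A. Majthay, Optimality conditions for quadratic programming, *Math. Programming*, 1, 359–365, 1971.

[14] A. Massaro, M. Pelillo and I. M. Bomze, A complementary pivoting approach to the maximum weight clique problem, *SIAM J. Optim.*, 12, 928–948, 2002.

[15] M.-A. Miri, B. Emami and P. Wang, Standard quadratic formulations of many NP problems: a simplex-based compilation framework for combinatorial optimization, arXiv:2610.01911, 2026.

[16] T. S. Motzkin and E. G. Straus, Maxima for graphs and a new proof of a theorem of Turán, *Canad. J. Math.*, 17, 533–540, 1965.

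[17] K. G. Murty and S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, *Math. Programming*, 39, 117–129, 1987.

[18] M. Pelillo and A. Jagota, Feasible and infeasible maxima in a quadratic program for maximum clique, *J. Artificial Neural Networks*, 2, 411–420, 1995.

[19] Q. Tang, X. Zhang, C. Zhao and P. Zhao, On the maxima of Motzkin–Straus programs and cliques of graphs, *J. Global Optim.*, 84, 989–1003, 2022.

[20] H. Väliaho, Almost copositive matrices, *Linear Algebra Appl.*, 116, 121–134, 1989.

[21] S. A. Vavasis, Quadratic programming is in NP, *Inform. Process. Lett.*, 36, 73–77, 1990.
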